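\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,booktabs}
\usepackage{algorithm,algcompatible}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mbE}{\mathbb{E}}
\newcommand{\mbP}{\mathbb{P}}
\newcommand{\mcO}{\mathcal{O}}
\newcommand{\Otilde}{\widetilde{\mathcal{O}}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bc}{\bm{c}}
\newcommand{\be}{\bm{e}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
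\newcommand{\bC}{\bm{C}}
\newcommand{\bG}{\bm{G}}
\newcommand{\Wbar}{\overline{W}}
\newcommand{\aloc}{\alpha_{\mathrm{loc}}}
\newcommand{\Lim}{\mathscr{L}}
\newcommand{\Tube}{\mathscr{T}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Almost sure sample complexity of zeroth-order stochastic optimization:\\ the price of a run that converges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pathwise analyses of stochastic trust-region methods show that almost every run reaches an $\epsilon$-stationary point within $\Otilde(\epsilon^{-4})$ oracle calls. They do not show that the run converges. We prove that in high dimension no method can guarantee both, and we determine what convergence costs. The objective is coercive on $\mbR^d$ with a Lipschitz gradient, the common-random-number increments satisfy a Bernstein condition, and the cost is the number of calls after which the incumbent stays $\epsilon$-stationary. Among methods whose incumbents converge almost surely on every instance, the optimal exponent of $1/\epsilon$ is exactly $\max\{2,(d+1)/2\}$. For $d\ge8$, every method of almost sure cost $\Otilde(\epsilon^{-4})$ has an instance on which almost every run accumulates at all points of a ball of dimension $d-7$. This is sharp: one method of that cost has, on every instance, a limit set of topological dimension at most $d-7$ almost surely. The conflict persists without noise. There the optimal exponent for convergent methods is $(d-1)/2$, and for $d\ge6$ the rate of gradient descent forces a limit set of dimension $d-5$ on some instance, even if derivatives are observed. We obtain the optimal exponent for convergent methods for every finite order of smoothness and for H\"older increments as well.
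\end{abstract}

\section{Introduction}\label{sec:intro}

Let $F(\bx,\xi)$ be the output of a stochastic simulation at the decision $\bx$, and consider the problem
\begin{equation}
\min_{\bx\in\mbR^d} f(\bx):=\mbE[F(\bx,\xi)],\label{eq:problem}
\end{equation}
where $f$ is smooth and has bounded sublevel sets but need not be convex. A \emph{replication} is a draw of $\xi$, and a \emph{call} evaluates $F$ at one point on one replication. Under common random numbers a replication may be used at many points. After its $n$th call a method holds an \emph{incumbent} $\bX_n$, the point it would return if it were stopped. Two counts describe how fast the incumbents improve:
\begin{equation}
W_\epsilon:=\inf\{n:\|\nabla f(\bX_n)\|\le\epsilon\},\qquad
\Wbar_\epsilon:=\inf\{n:\|\nabla f(\bX_{n'})\|\le\epsilon\ \text{for all }n'\ge n\}.\label{eq:times}
\end{equation}
We call them the \emph{hitting time} and the \emph{settling time}. The second is the one that matters to a user who may stop the run at any moment.

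\paragraph{Two things to ask of a single run}
The first is that it be fast. Shashaani, Cartis and Dzahini~\cite{partII} prove $W_\epsilon=\Otilde(\epsilon^{-4})$ along almost every run of the adaptive-sampling trust-region method ASTRO-DF in random subspaces. The dimension enters their constant and leaves the exponent alone.

The second is that it converge, so that a larger budget refines the recommended decision instead of replacing it. This is how strong consistency is defined in~\cite[Definition~2.3]{ha}: the iterates tend almost surely to a critical point. The statement proved under that name in~\cite[Section~6]{partII} is $\nabla f(\bX_n)\to\bm0$, which is the usual conclusion in nonconvex optimization. It places the \emph{limit set} $\Lim$, the set of subsequential limits of $\{\bX_n\}$, inside the stationary set. It does not make $\Lim$ a point.

Particular descent methods have long been known to wander on particular functions. One might expect to repair this by averaging, by a proximal term, or by a better rule for choosing the incumbent. A pathwise bound leaves much room for such a repair, since any finite amount of extra work disappears into its random constant. We show that no repair exists. Convergence can always be had, but only with an exponent that grows linearly in $d$. A method that keeps a dimension-free exponent must, on some instance, accumulate on a set whose codimension is bounded independently of $d$.

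\subsection{Related work}\label{sec:related}
Gradient paths with more than one limit point go back to Curry~\cite{curry}; see also~\cite{palis,absil}. Convergence is restored by analyticity or a Kurdyka--\L ojasiewicz inequality~\cite{absil,attouch}, also in the stochastic case~\cite{tadic}. The counterexamples in this literature concern given dynamics. We know of no earlier complexity lower bound that derives from requiring convergence and applies to all methods. Almost sure sample bounds for adaptive sampling are proved in~\cite{ha,partI,partII}, and~\cite{ha} obtains the exponents $4$, $5$ and $6$ according to how much common random numbers reduce the variance. At a prescribed accuracy, the exponents $2$ without noise and $4$ with noise are optimal in high dimension~\cite{carmon,arjevani,xia}, and the first is optimal on $\mbR^d$ for every fixed $d\ge6$~\cite{ou}. Since descent methods attain these exponents, a lower bound at one prescribed accuracy cannot exhibit the growth in $d$ found here.

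Several of our tools are borrowed. The box-shrinking step of Algorithm~\ref{alg:conv} is the parallel trap of Bubeck and Mikulincer~\cite{bubeck}, in the form given by Hollender and Zampetakis~\cite{hollender}, adapted to estimated values. Trapping under higher smoothness is studied in~\cite{zhou}. Our estimator is the multilevel method of Heinrich and Sindambiwe~\cite{heinrich}. Keeping the first hypothesis not yet refuted is identification in the limit~\cite{gold}, and the possibility of selecting a point of a compact set in the limit, with no rate, is familiar in computable analysis~\cite{brattka}. The lower bounds stack infinitely many hard problems in one instance, as is done for individual rates in statistics~\cite{antos}. They also use a chain that reveals one link per query~\cite{nemirovski,carmon} and the averaging argument for bandits~\cite{auer}.

\subsection{Contributions}\label{sec:contributions}
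Let $s\ge2$ be the order of smoothness of $f$, and let the noise in a difference of two values scale as the power $H\in[0,1]$ of the distance (Section~\ref{sec:assumptions}). The setting of~\cite{partII} is $s=2$, $H=1$. For an integer $m\ge0$ put
\begin{equation}
\begin{aligned}
\text{noisy oracle:}\quad&\alpha(m):=2+\frac{m-2H}{s},&\qquad&\aloc:=\frac{2(s-H)}{s-1};\\
\text{exact oracle:}\quad&\alpha(m):=\frac ms,&&\aloc:=0 .
\end{aligned}\label{eq:exponents}
\end{equation}
Roughly, $\epsilon^{-\alpha(m)}$ calls find a narrow dip of depth $\epsilon$ in $m$ dimensions, and $\epsilon^{-\aloc}$ calls estimate one gradient.

\emph{A fast run must wander.} Theorem~\ref{thm:lower} shows, for $1\le q\le d-1$, that a method whose settling exponent is below $\alpha(d-q)$ has an instance on which $\Lim$ almost surely contains a $q$-dimensional ball. The method may be randomized and may reuse replications freely. Every stationary point of the instance is a global minimizer. With an exact oracle the theorem holds for the hitting time, even if derivatives are observed.

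\emph{The optimal exponent of a convergent run.} Algorithm~\ref{alg:conv} converges almost surely on every instance, with no \L ojasiewicz inequality and no knowledge of problem constants. Its settling exponent is $\max\{\aloc,\alpha(d-1)\}$, and no convergent method has a smaller one (Theorems~\ref{thm:conv} and~\ref{thm:main}). This holds for all $d$, $s$ and $H$. For $s=2$ and exact values the exponent is $(d-1)/2$, that of gradient flow trapping~\cite{bubeck,hollender}. Trapping loses to gradient descent in high dimension, but its exponent is the best possible once convergence is required.

\emph{The trade-off in between.} Allowing $\Lim$ to have topological dimension $q\le d-2$ lowers the optimal exponent to exactly $\alpha(d-q-1)$, as long as this number is at least the exponent $2+\aloc$ of plain descent (Theorems~\ref{thm:plates} and~\ref{thm:main}). In that range each dimension removed from the limit set costs a factor $\epsilon^{-1/s}$.

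\subsection{Relation to the pathwise analysis of ASTRO-DF}\label{sec:relation}
We use the kind of guarantee advocated in~\cite{partII}: it holds on almost every run, for $\epsilon$ below a random threshold. Our upper bounds also follow the route of that paper, in which Borel--Cantelli makes all estimates eventually accurate and the rest is deterministic. We add coercivity, without which there may be no stationary point to converge to. We keep $d$ fixed and do not track constants, which can be exponential in $d$. Table~\ref{tab:main} summarizes the results for Lipschitz gradients.

\begin{table}[h]\centering\small
\caption{Exponents of $1/\epsilon$ in the almost sure settling time, for coercive $f$ and $s=2$. The last column is the least dimension of $\Lim$ that can be guaranteed at the standard rate, up to logarithms. When that entry is not positive, convergence is possible at the standard rate.}\label{tab:main}
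\begin{tabular}{lccc}
\toprule
oracle & standard exponent & optimal exponent, convergent run & least $\dim\Lim$\\
\midrule
exact & $2$ & $(d-1)/2$ & $d-5$\\
noisy, $H=1$ & $4$ & $\max\{2,(d+1)/2\}$ & $d-7$\\
noisy, $H=1/2$ & $5$ & $\max\{3,(d+2)/2\}$ & $d-8$\\
noisy, $H=0$ & $6$ & $\max\{4,(d+3)/2\}$ & $d-9$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}\label{sec:notation}
Vectors are bold, and $\mathbb B(\bc,r)$ is a closed Euclidean ball. Boxes and cubes are closed and parallel to the axes. A box is \emph{rational} if its sides are nondegenerate intervals with rational endpoints. The norm $\|\cdot\|_{C^s}$ is the largest supremum norm of a derivative of order $0,\dots,s$. The letters $c,C$ denote positive constants that may depend on $d,s,H$ and on the instance, and $\mathrm{poly}(k)$ is a polynomial that depends on $d,s,H$ only. The symbol $\Otilde$ hides powers of $\log(1/\epsilon)$. We write $f^*:=\min f$, and $\dim$ is topological dimension.

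\section{The algorithms}\label{sec:algorithms}

Both algorithms start at the origin and work in epochs $k=3,4,\dots$, changing the incumbent only at the end of an epoch. Epoch $k$ uses
\[
\epsilon_k:=2^{-k},\qquad r_k:=\epsilon_k^{1/(s-1)},\qquad Q_k:=[-k/2,k/2]^d,\qquad \delta_k:=\epsilon_k/k^3 .
\]
Ties between minimizers are broken lexicographically. Only oracle calls are counted.

\subsection{Multilevel interpolation on a section}\label{sec:survey}
Let $Q$ be a cube of side $r\in[r_k,k]$, and let $\bz\in Q$ be an \emph{anchor}. Let $S$ be an $m$-dimensional \emph{section} of $Q$, obtained by fixing $d-m$ coordinates. A \emph{survey} of $S$ estimates $f-f(\bz)$ on all of $S$ to the tolerance
\[
\delta:=r\epsilon_k/k^4 .
\]
For $Q=Q_k$ the tolerance is $\delta_k$.

Put $h_j:=2^{-j}r$, and let $J$ be the least $j\ge0$ with $h_j^s\le\delta/k$. Divide $S$ into cells of side $h_j$. Let $I_j$ be tensor-product interpolation of degree $s-1$ on each cell, at equispaced nodes that include the corners, and let $I_{-1}g$ be the constant $g(\bz)$. The survey returns the continuous function
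\begin{equation}
\hat f:=\sum_{j=0}^J(I_j-I_{j-1})\bar F_j,\qquad N_j:=\bigl\lceil k^4h_j^{2H}\delta^{-2}\bigr\rceil,\label{eq:survey}
\end{equation}
where $\bar F_j$ is the average of $N_j$ fresh replications, common to all nodes used at level $j$. With an exact oracle we take $N_j=1$. When $m=d$ and $r=r_k$, we call the polynomial $\hat p:=I_0\hat f$ the \emph{local model} on $Q$.

\subsection{Selection by priority}\label{sec:priority}
Each algorithm has a countable list of \emph{candidates}, enumerated in advance. Each candidate has a \emph{body}, a compact set of positive diameter. A \emph{child} of a candidate is a candidate whose body is contained in the given body and has at most half its diameter. In each epoch finitely many candidates are declared \emph{alive}. The \emph{priority rule} starts from the first alive candidate in the list and repeatedly passes to the first alive child. It selects the candidate at which no alive child exists.

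\subsection{A method that converges}\label{sec:alg1}
The candidates are the \emph{frames} $(B,A)$, pairs of rational boxes with $A$ in the interior of $B$. The body is $B$. A frame is \emph{eligible} in epoch $k$ if it is among the first $k$, $B\subset Q_k$, and $\operatorname{dist}(A,\partial B)\ge1/k$.

\begin{algorithm}[htp]\small
\caption{Trapping with priorities, epoch $k$}\label{alg:conv}
\begin{algorithmic}[1]
\STATE \textit{Test:} for each eligible frame, survey the $(d-1)$-dimensional sections of $Q_k$ through the faces of $B$ and $A$, with anchor $\bm0$. The frame is alive if the least estimate on $\partial A$ is at most the least estimate on $\partial B$ plus $2\delta_k$. If no frame is alive, end the epoch.
\STATE \textit{Select:} choose $(B,A)$ by the priority rule. Set $R=B$ and $\theta=\epsilon_k$, and let $\bz\in\partial A$ attain the least estimate.
\WHILE{the longest side of $R$ has length $r>r_k$}
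\STATE \textit{Cut:} let $E$ be the union of the two cross-sections of $R$ that divide that side into thirds. Survey the two corresponding sections of a cube of side $r$ containing $R$, with anchor $\bz$ and tolerance $\delta=r\epsilon_k/k^4$.
\STATE \textit{Move:} let $\bz'$ minimize $\hat f$ over $E':=\{\by\in E:\hat f(\by)\le-\theta\|\by-\bz\|-\delta\}$, or let $\bz'=\bz$ if $E'$ is empty.
\STATE \textit{Shrink:} remove from $R$ the outer third farther from $\bz'$. Set $\bz\leftarrow\bz'$ and $\theta\leftarrow\theta+18\epsilon_k/k^4$.
\ENDWHILE
\STATE \textit{Report:} build the local model $\hat p$ on a cube containing $R$. The new incumbent minimizes $\|\nabla\hat p\|$ over $R$.
\end{algorithmic}
\end{algorithm}

\subsection{A method with a limit set of small dimension}\label{sec:alg2}
Fix $0\le q\le d-2$. The candidates are the \emph{plates}. A plate is obtained by fixing $q+1$ coordinates at rational values and letting the others range over nondegenerate closed intervals with rational endpoints. It has dimension $d-q-1$ and is its own body. It is eligible in epoch $k$ if it is among the first $k$ and lies in $Q_k$.

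\begin{algorithm}[htp]\small
\caption{Descent from plates, epoch $k$}\label{alg:plates}
\begin{algorithmic}[1]
\STATE \textit{Test:} if no plate is eligible, end the epoch. For each eligible plate $P$, survey the $(d-q-1)$-dimensional section of $Q_k$ containing it, with anchor $\bm0$, and let $\bz_P\in P$ attain the least estimate on $P$. Call $P$ \emph{competitive} if this estimate is within $2\delta_k$ of the least one over all eligible plates.
\STATE \textit{Descend:} for each competitive $P$, start at $\bx=\bz_P$ and repeat the following at most $k\epsilon_k^{-2}$ times. Build the local model on the cube centered at $\bx$ and put $\bG=\nabla\hat p(\bx)$. Stop if $\|\bG\|\le k\epsilon_k$; otherwise replace $\bx$ by $\bx-\epsilon_k\bG/\|\bG\|$. Let $\bx_P$ be the final point.
\STATE \textit{Report:} $P$ is alive if it is competitive and $\|\bx_P-\bz_P\|\le1/k$. The new incumbent is $\bx_P$ for the plate selected by the priority rule, or for the first competitive plate if none is alive.
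\end{algorithmic}
\end{algorithm}

\section{Assumptions}\label{sec:assumptions}

Fix integers $d\ge1$ and $s\ge2$, and a number $H\in[0,1]$.

\begin{assumption}[smooth and coercive $f$]\label{assum:smooth}
$f$ is $s-1$ times continuously differentiable, its derivatives of orders $1$ and $s-1$ are Lipschitz on $\mbR^d$, and $f(\bx)\to\infty$ as $\|\bx\|\to\infty$.
\end{assumption}

\begin{assumption}[Bernstein increments of order $H$]\label{assum:noise}
Let $D(\bx,\by;\xi):=F(\by,\xi)-F(\bx,\xi)-f(\by)+f(\bx)$. There is $\kappa<\infty$ such that
\[
\mbE|D(\bx,\by;\xi)|^j\le\frac{j!}{2}\bigl(\kappa\|\bx-\by\|^H\bigr)^j\qquad\text{for all }\bx\ne\by\text{ and all integers }j\ge2 .
\]
\end{assumption}

An \emph{instance} is a jointly measurable $F$ together with a law for $\xi$, satisfying both assumptions. In the \emph{noisy} setting all instances are allowed. In the \emph{exact} setting only those with $F=f$ are allowed. A statement that names no setting holds in both, with the exponents~\eqref{eq:exponents}.

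A \emph{method} has an independent random seed and access to independent replications $\xi_1,\xi_2,\dots$. For each call it picks a point $\bx$ and an index $i$, old or new, and observes $F(\bx,\xi_i)$. Its queries and incumbents are arbitrary measurable functions of the seed and the past observations.

\begin{remark}[comparison with~\cite{partII}]\label{rem:compare}
The Bernstein condition of~\cite{partII} is imposed on nearby pairs only. Subdividing a segment and applying Minkowski's inequality extends it to all pairs, so it implies Assumption~\ref{assum:noise} with $H=1$. Conversely, for $H=1$ the instances of Section~\ref{sec:lower} have bounded noise and uniformly Lipschitz sample paths. They satisfy every assumption that~\cite{partII} places on $f$ and $F$.
\end{remark}

\section{Estimation error and the cost of a survey}\label{sec:estimation}

\begin{lemma}[accuracy of a survey]\label{lem:accuracy}
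On every instance there is $c>0$ such that, for all large $k$, each survey of epoch $k$ satisfies
\begin{equation}
\sup_{\bx\in S}\bigl|\hat f(\bx)-(f(\bx)-f(\bz))\bigr|\le\delta\label{eq:accurate}
\end{equation}
with conditional probability at least $1-e^{-ck^2}$ given the past. For a local model, \eqref{eq:accurate} implies $\sup_Q\|\nabla\hat p-\nabla f\|\le C\epsilon_k$.
\end{lemma}
\begin{proof}
Since $r_k\le r\le k$, we have $1\le J\le Ck$ and $h_J\ge\frac12(\delta/k)^{1/s}$. As $2H\le s$ and $\delta\le2^{-k}k^{-3}$, it follows that $h_j^{2H}\ge\delta/(4k)\ge\delta^2$ for all $j\le J$.

The operator $I_j$ is bounded in the supremum norm on each cell and reproduces polynomials of degree $s-1$. Taylor's theorem therefore gives $|f-I_Jf|\le Ch_J^s\le C\delta/k$, which is at most $\delta/2$ for large $k$. The rest of the error is $\sum_j(I_j-I_{j-1})(\bar F_j-f)$, and it vanishes for an exact oracle.

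The operator $I_j-I_{j-1}$ annihilates constants. So the $j$th term is at most $C$ times the largest of $C2^{jm}$ absolute sample means of $D(\bx,\by;\cdot)$. Here $\bx,\by$ are nodes of a common cell of level $j-1$, or a node and the anchor when $j=0$, and so $\|\bx-\by\|\le Ch_j$. It suffices that each of these means be at most $c\delta/k$. By Bernstein's inequality and $\delta\le h_j^H$, one of them exceeds this level with probability at most
\[
2\exp\bigl(-cN_j\delta^2k^{-2}h_j^{-2H}\bigr)\le2e^{-ck^2}.
\]
There are at most $e^{Ck}$ means in all, and a union bound proves the first claim.

For a local model, $\|\nabla I_0g\|\le Cr_k^{-1}\sup_Q|g|$ on $Q$ for every $g$. Apply this to the error in~\eqref{eq:accurate} and to the Taylor remainder of $f$. The result is $\|\nabla\hat p-\nabla f\|\le C\delta/r_k+Cr_k^{s-1}\le C\epsilon_k$.
\end{proof}

\begin{lemma}[cost of a survey]\label{lem:cost}
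An $m$-dimensional survey in epoch $k$ makes at most $\mathrm{poly}(k)\,\epsilon_k^{-\max\{\aloc,\alpha(m)\}}$ calls. A local model makes at most $\mathrm{poly}(k)\,\epsilon_k^{-\aloc}$ calls.
\end{lemma}
\begin{proof}
With a noisy oracle, level $j$ costs at most a constant times $k^4(r/h_j)^mh_j^{2H}\delta^{-2}$. This is monotone in $j$. Up to a factor $\mathrm{poly}(k)$, the total is thus bounded by the values at $j=0$ and $j=J$, that is, by
\[
r^{2H}(r\epsilon_k)^{-2}+r^m(r\epsilon_k)^{-\alpha(m)} .
\]
With an exact oracle only the second term is present. The first term is largest at $r=r_k$, where it equals $\epsilon_k^{-\aloc}$. The second is monotone in $r$. At $r=r_k$ it equals $\epsilon_k^{-\aloc}$, because $r_k\epsilon_k=r_k^s$. At $r=k$ it is at most $\mathrm{poly}(k)\epsilon_k^{-\alpha(m)}$.
\end{proof}

\begin{corollary}[all surveys are eventually accurate]\label{cor:eventually}
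For either algorithm and every instance, almost surely all surveys of all sufficiently late epochs satisfy~\eqref{eq:accurate}.
\end{corollary}
\begin{proof}
The loop of Algorithm~\ref{alg:conv} runs at most $d\lceil\log_{3/2}(k2^k)\rceil$ times, so that algorithm makes $\mcO(k)$ surveys in epoch $k$. Algorithm~\ref{alg:plates} makes at most $k+k^24^k$. By Lemma~\ref{lem:accuracy} the probabilities that epoch $k$ contains an inaccurate survey are summable, and the first Borel--Cantelli lemma applies.
\end{proof}

\section{Convergence and complexity}\label{sec:upper}

In this section we fix an instance and a run on which Corollary~\ref{cor:eventually} holds.

\begin{lemma}[the priority rule stabilizes]\label{lem:priority}
Label each candidate true or false. Suppose that some candidate is true and that every true candidate has a true child. Suppose also that each true candidate is alive in all late epochs and each false one in only finitely many. Then there is a point $\bx^*$ such that every neighborhood of $\bx^*$ contains the selected body in all late epochs.
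\end{lemma}
\begin{proof}
Let $i_1$ be the first true candidate and $i_{j+1}$ the first true child of $i_j$. Their bodies are nested and shrink to a point $\bx^*$. Fix $j$. In all late epochs, a candidate of index at most $\max\{i_1,\dots,i_j\}$ is alive exactly when it is true. The rule then passes through $i_1,\dots,i_j$, so the selected body lies in that of $i_j$.
\end{proof}

\subsection{Convergence to a point}

Call a frame \emph{true} if $\min_{\partial A}f\le\min_{\partial B}f$. The inequality is weak, so a false frame is refuted at some finite accuracy. It involves only sets of dimension $d-1$, which fixes the exponent.

\begin{lemma}[true frames have true children]\label{lem:frames}
There is a true frame, and every true frame has a true child.
\end{lemma}
\begin{proof}
By coercivity, $(B,A)$ is true when $A$ is fixed and $B$ is a large enough cube centered at the origin. Now let $(B,A)$ be true. Choose finitely many rational hyperplanes orthogonal to the axes, including those through the faces of $A$ and $B$, that divide each side of $B$ into pieces of at most a quarter of its length. Let $\Sigma$ be the part of their union that lies in $B$.

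The minimum of $f$ on $\Sigma$ is attained at some $\bz\notin\partial B$: if it is attained on $\partial B$, it is also attained on $\partial A$. Let $B'\subset B$ be the union of the closed grid cells that contain $\bz$. This is a rational box whose sides are at most half those of $B$. It contains $\bz$ in its interior, and $\partial B'\subset\Sigma$. Since $\bz$ has a rational coordinate, it lies on the boundary of a rational box $A'$ in the interior of $B'$. Then $\min_{\partial A'}f\le f(\bz)\le\min_{\partial B'}f$.
\end{proof}

\begin{lemma}[the parallel trap with estimated values]\label{lem:trap}
In every late epoch in which Algorithm~\ref{alg:conv} selects a frame $(B,A)$, the new incumbent lies in $B$ and its gradient has norm at most $C\epsilon_k$.
\end{lemma}
\begin{proof}
We show that the loop preserves the invariant of~\cite{hollender},
\begin{equation}
\bz\in R,\qquad f(\by)>f(\bz)-\theta\|\by-\bz\|\quad\text{for all }\by\in\partial R .\label{eq:invariant}
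\end{equation}
It holds at the start. Indeed, the frame is alive, so $f(\bz)\le\min_{\partial B}f+4\delta_k$, and $4\delta_k<\epsilon_k/k\le\epsilon_k\operatorname{dist}(\bz,\partial B)$.

Consider one pass of the loop. By~\eqref{eq:accurate} and the definition of $E'$,
\begin{equation}
f(\bz')\le f(\bz)-\theta\|\bz'-\bz\| .\label{eq:reach}
\end{equation}
By the triangle inequality, \eqref{eq:invariant} then holds on the old boundary with $\bz'$ in place of $\bz$. We claim that
\[
f(\by)>f(\bz')-\theta\|\by-\bz'\|-3\delta\qquad\text{for all }\by\in E .
\]
If this failed at $\by$, then~\eqref{eq:reach} would give $f(\by)-f(\bz)\le-\theta\|\by-\bz\|-3\delta$, so $\by\in E'$ and $E'$ would be nonempty. Moreover $f(\by)\le f(\bz')-3\delta$ would give $\hat f(\by)\le\hat f(\bz')-\delta$, contrary to the choice of $\bz'$. The new face of $R$ is at distance at least $r/6$ from $\bz'$. On it, the term $3\delta$ is therefore absorbed by raising $\theta$ by $18\delta/r=18\epsilon_k/k^4$. This proves~\eqref{eq:invariant}.

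There are $\mcO(k)$ passes, so $\theta\le2\epsilon_k$ at the end if $k$ is large. By~\eqref{eq:invariant}, the function $f+\theta\|\cdot-\bz\|$ attains its minimum over $R$ at an interior point, and $\|\nabla f\|\le\theta$ there. The gradient bound of Lemma~\ref{lem:accuracy} completes the proof.
\end{proof}

\begin{theorem}[a convergent run]\label{thm:conv}
On every instance, almost surely the incumbents of Algorithm~\ref{alg:conv} converge to a stationary point and
\[
\Wbar_\epsilon=\Otilde\bigl(\epsilon^{-\max\{\aloc,\,\alpha(d-1)\}}\bigr).
\]
\end{theorem}
\begin{proof}
Every frame is eventually eligible. A true frame is then alive whenever the surveys are accurate. A false frame is not alive once, in addition, $4\delta_k<\min_{\partial A}f-\min_{\partial B}f$. Lemmas~\ref{lem:priority}--\ref{lem:trap} show that the incumbents converge and that, for large $k$, the incumbent of epoch $k$ has gradient norm at most $2k\epsilon_k$. In particular the limit is stationary.

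Let $k(\epsilon)$ be the least $k\ge3$ with $2k\epsilon_k\le\epsilon$, so that $2^{k(\epsilon)}=\Otilde(1/\epsilon)$. For small $\epsilon$, the settling time is at most the total cost of the epochs up to $k(\epsilon)$. Epoch $k$ makes $\mcO(k)$ surveys of dimension $d-1$ and builds at most one local model. Lemma~\ref{lem:cost} gives the bound.
\end{proof}

\subsection{A limit set of prescribed dimension}

We use three classical facts~\cite[Chapters~III and~IV]{hurewicz}. Dimension does not increase on passing to a subset. A $q$-dimensional ball has dimension $q$. The set of points of $\mbR^d$ with at most $q$ rational coordinates has dimension at most $q$.

\begin{theorem}[a run with a small limit set]\label{thm:plates}
Let $0\le q\le d-2$. On every instance, almost surely the incumbents of Algorithm~\ref{alg:plates} are bounded, $\Lim$ consists of global minimizers, $\dim\Lim\le q$, and
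\[
\Wbar_\epsilon=\Otilde\bigl(\epsilon^{-\max\{2+\aloc,\,\alpha(d-q-1)\}}\bigr).
\]
\end{theorem}
\begin{proof}
Let $f_k^*$ be the least value of $f$ on the plates eligible in epoch $k$. The union of all plates is dense, so $f_k^*\to f^*$. In late epochs every competitive plate satisfies $f(\bz_P)\le f_k^*+4\delta_k$.

By Lemma~\ref{lem:accuracy} and the Lipschitz continuity of $\nabla f$, each descent step of a late epoch lowers $f$ by at least $(k-C)\epsilon_k^2\ge\epsilon_k^2$. The starting values are bounded, so the cap on the number of steps is not reached. Hence
\begin{equation}
\|\nabla f(\bx_P)\|\le2k\epsilon_k,\qquad f(\bx_P)\le f_k^*+4\delta_k,\qquad\|\bx_P-\bz_P\|\le\frac{f(\bz_P)-f^*}{\epsilon_k}.\label{eq:descent}
\end{equation}
Epoch $k$ surveys at most $k$ plates and builds at most $k^2\epsilon_k^{-2}$ local models. The first inequality and Lemma~\ref{lem:cost} thus give the bound on $\Wbar_\epsilon$, as in the proof of Theorem~\ref{thm:conv}. The second inequality and coercivity show that the incumbents are bounded and that $\Lim$ consists of global minimizers.

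Call a plate \emph{true} if it contains a global minimizer. If no plate is true, every global minimizer has at most $q$ rational coordinates, and so $\dim\Lim\le q$.

Suppose instead that some plate is true. Bisecting the sides of a true plate produces a true child. In late epochs $f_k^*=f^*$, and a given true plate is competitive. It is then alive, because~\eqref{eq:descent} gives $\|\bx_P-\bz_P\|\le4/k^3$. A given false plate is eventually not competitive. By Lemma~\ref{lem:priority} the selected plates shrink to a point. The incumbent is within $1/k$ of the selected plate, so $\Lim$ is a single point.
\end{proof}

\section{Lower bounds: what a fast run must do}\label{sec:lower}

Until Section~\ref{sec:local} we fix $1\le q\le d-1$, put $m:=d-q$, and write $\bx=(\bt,\by)\in\mbR^q\times\mbR^m$. We also fix a positive function $w$ with $w(\epsilon)=o(\epsilon^{-\alpha(m)})$ as $\epsilon\downarrow0$, and a sequence of \emph{targets} $\btau_1,\btau_2,\dots$ that is dense in the unit ball of $\mbR^q$.

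The instance is a nest of ever thinner tubes parallel to the $\bt$-space. Stage $k$ tilts the floor of tube $k-1$ toward $\bt=\btau_k$ and cuts tube $k$ into that floor at a random position. A method that wants a gradient smaller than the tilt must either find tube $k$, which is slow, or move to the target. It cannot remain there, because a faint \emph{guide} leads from the target into tube $k$, where the next tilt points elsewhere. The guide must not give away the position of the tube too early. Noise conceals it in the noisy setting. In the exact setting we confine it to a tiny window that takes many queries to locate.

\subsection{The objective}\label{sec:construction}

Fix a smooth $\chi:\mbR\to[0,1]$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, has $\chi'>0$ on $(0,1)$, and is convex on $[0,\frac12]$. For $0<r<R$ put
\[
\chi_{\bc,r,R}(\bz):=\chi\Bigl(\frac{\|\bz-\bc\|-r}{R-r}\Bigr).
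\]
This function is smooth, and its gradient is a nonnegative multiple of $\bz-\bc$. Hence, whenever $\|\bc'-\bc\|\le r$,
\begin{equation}
\langle\nabla\chi_{\bc,r,R}(\bz),\bz-\bc'\rangle\ge0,\quad\text{with strict inequality if }r<\|\bz-\bc\|<R .\label{eq:outward}
\end{equation}
With $\phi(u):=\int_0^u\chi$, let
\[
g_0(\bt,\by):=\phi(\|\bt\|-2)+\phi(\|\by\|-2),\qquad f:=g_0+\sum_{k\ge1}g_k .
\]
Start from $\rho_0=\lambda_0=n_0=1$ and $\bY_0=\bm0$. Stage $k\ge1$ defines $g_k$ in four steps. All random choices are independent, and all scalar parameters are deterministic.

\emph{(a) Constants that depend on $k$ alone.} Put $\psi_k^0:=2+\chi_{\btau_k,1/(4k),5}$ and
\[
K_k:=k+\|\psi_k^0\|_{C^s},\qquad\nu_k:=\frac{2^{-k}}{c_0K_k},\qquad\mu_k:=\min\Bigl\{1,\min_{2/k\le\|\bt-\btau_k\|\le4}\|\nabla\psi_k^0(\bt)\|\Bigr\}>0,
\]
where $c_0\ge1$ is a sufficiently large constant depending only on $d$, $s$ and $\chi$.

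\emph{(b) The width.} For a width $\rho_k>0$, put $\beta_k:=\rho_k^{s-H}$ in the noisy setting and $\beta_k:=1$ in the exact setting. Put
\[
a_k:=\nu_k\rho_k^s,\qquad\varepsilon_k:=\frac{\mu_ka_k}{5},\qquad M_k:=\Bigl\lceil\Bigl(\frac{\rho_{k-1}}{24\rho_k}\Bigr)^m\Bigr\rceil,\qquad n_k:=\bigl\lfloor4^{-k}M_k\beta_k^{-2}\bigr\rfloor .
\]
As $\rho_k\downarrow0$, the product $n_k\varepsilon_k^{\alpha(m)}$ tends to a positive limit. We can therefore fix $\rho_k$ so small that
\begin{equation}
\rho_k\le\min\Bigl\{\frac{\rho_{k-1}}8,\ \frac1{K_k},\ \frac{\lambda_{k-1}}{24},\ \frac{2^{-k}}{n_{k-1}}\Bigr\},\qquad M_k\ge2^k,\qquad n_k\ge\max\{n_{k-1},\,k\,w(\varepsilon_k)\}.\label{eq:small}
\end{equation}

\emph{(c) The tube.} By a volume comparison, $\mathbb B(\bm0,\rho_{k-1}/8)\subset\mbR^m$ contains $M_k$ points at mutual distances at least $3\rho_k$. Let $\bY_k-\bY_{k-1}$ be uniform on such a set, and put
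\[
\Tube_k:=\mbR^q\times\mathbb B(\bY_k,\rho_k).
\]
Since $\mathbb B(\bY_k,\rho_k)\subset\mathbb B(\bY_{k-1},\rho_{k-1}/4)$, the tubes are nested, and $\bY_k$ converges to a point $\bY$ that lies in all these balls. Let $\mathscr Z_k$ be the finite set of all possible values of $\bY_k$. By induction, the balls $\mathbb B(\bz,\rho_k)$ with $\bz\in\mathscr Z_k$ are disjoint.

\emph{(d) The floor and the window.} Let $L:=0$ in the noisy setting and $L:=n_k$ in the exact setting. We omit $k$ from the notation for the following chain in $\mbR^q$. Put $\bC_0:=\btau_k$ and $R_1:=1/k$. For $l=1,\dots,L$, let $\bC_l-\bC_{l-1}$ be uniform on a fixed set of $2^kn_k$ points of $\mathbb B(\bm0,R_l/8)$. Then take $R_{l+1}\le R_l/2$ smaller than a quarter of the least distance between those points. Thus
\begin{equation}
\|\bC_j-\bC_l\|\le R_{l+1}/4\qquad\text{for }0\le l\le j\le L .\label{eq:chain}
\end{equation}
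Define
\begin{gather}
\psi_k:=\psi_k^0+\sum_{l=1}^L\gamma_l\,\chi_{\bC_l,R_{l+1}/4,R_l},\qquad b_k:=1-\chi_{\bC_L,R_{L+1}/2,R_{L+1}},\notag\\
\Gamma_k(\bt,\by):=\psi_k(\bt)-\eta_k\,b_k(\bt)\,e^{-\|\by-\bY_k\|^2},\qquad
g_k(\bt,\by):=a_k\,\chi_{\bY_k,\rho_k/2,\rho_k}(\by)\,\Gamma_k(\bt,\by).\label{eq:gk}
\end{gather}
The weights $\gamma_l,\eta_k>0$ are taken so small that $\Gamma_k\ge1$, $\|\Gamma_k\|_{C^s}\le K_k$ and $\eta_k|\mathscr Z_k|\le2^{-k}/n_k$. The term with $\eta_k$ is the guide, and the support of $b_k$ is \emph{window} $k$.

\medskip
The $j$th derivative of $\chi_{\bY_k,\rho_k/2,\rho_k}$ is $\mcO(\rho_k^{-j})$. For $c_0$ large we therefore have
\begin{equation}
g_k\ge0,\qquad\|g_k\|_{C^s}\le2^{-k},\qquad\|\nabla g_k\|\le\rho_k .\label{eq:gkbounds}
\end{equation}
So $f$ is coercive and has bounded derivatives of orders $1,\dots,s$, and Assumption~\ref{assum:smooth} holds. Note also that $\nabla_{\by}g_k$ is a nonnegative multiple of $\by-\bY_k$. The next lemma supplies the number $\lambda_k$ needed at stage $k+1$.

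\begin{lemma}[the guide removes stationary points]\label{lem:guide}
There is a deterministic $\lambda_k>0$ such that $\|\nabla(g_0+g_k)(\bt,\by)\|\ge\lambda_k$ whenever $\|\by-\bY_k\|\ge3\rho_k/4$.
\end{lemma}
\begin{proof}
If $\|\bt\|\ge3$ or $\|\by\|\ge3$, then $\|\nabla g_0\|\ge1$ while $\|\nabla g_k\|\le1/8$. The function $g_k$ has finitely many realizations. By compactness it is enough to show that the gradient does not vanish on the set in question. The cutoff in~\eqref{eq:gk} is positive on that set.

Suppose $\|\bt-\bC_L\|\le R_{L+1}/4$. Then $b_k(\bt)=1$, so the derivative of $g_k$ along $\by-\bY_k$ is positive. That of $g_0$ is nonnegative, since $\|\bY_k\|\le2$.

Otherwise, differentiate along $\bt-\bC_L$. By~\eqref{eq:outward} and~\eqref{eq:chain}, each term of $\Gamma_k$ has a nonnegative derivative, and so does $g_0$, since $\|\bC_L\|\le2$. Let $l$ be the least index with $\|\bt-\bC_l\|>R_{l+1}/4$. If $l\ge1$, then $\|\bt-\bC_l\|\le R_l/4+R_l/8<R_l$, so the $l$th term has a positive derivative. If $l=0$, then either $\|\bt-\btau_k\|<5$ and $\psi_k^0$ has a positive derivative, or $\|\bt\|\ge4$ and $g_0$ has one.
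\end{proof}

\begin{lemma}[where the gradient can be small]\label{lem:geometry}
Let $k\ge2$ and $\|\nabla f(\bt,\by)\|\le\varepsilon_k$. Then either $(\bt,\by)\in\Tube_k$, or $(\bt,\by)\in\Tube_{k-1}$ and $\|\bt-\btau_k\|\le2/k$.
\end{lemma}
\begin{proof}
Suppose the point is not in $\Tube_k$. Let $j\in\{1,\dots,k\}$ be the least index with $\|\by-\bY_j\|>3\rho_j/4$, and put $u:=g_0+g_j$. We first show that, at this point,
\begin{equation}
\|\nabla(g_0+g_1+\dots+g_j)\|\ge\tfrac13\|\nabla u\| .\label{eq:third}
\end{equation}
This is trivial for $j=1$. For $j\ge2$ the point lies in $\Tube_{j-1}$, where $g_1,\dots,g_{j-2}$ and their gradients vanish and $\nabla_{\by}g_0=\bm0$. If $\|\by-\bY_{j-1}\|\le\rho_{j-1}/2$, then $\nabla g_{j-1}=\bm0$ too, and~\eqref{eq:third} holds.

There remains the case $\rho_{j-1}/2<\|\by-\bY_{j-1}\|\le3\rho_{j-1}/4$. Let $\be$ be the unit vector along $\by-\bY_{j-1}$, and let $\zeta$ be the cutoff in $g_{j-1}$. Convexity of $\chi$ on $[0,\frac12]$ gives $\zeta\le\rho_{j-1}\partial_{\be}\zeta$. Using $K_{j-1}\rho_{j-1}\le1$ and $\Gamma_{j-1}\ge1$, we get
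\[
\|\nabla_{\bt}g_{j-1}\|\le a_{j-1}K_{j-1}\zeta\le a_{j-1}\partial_{\be}\zeta\le\partial_{\be}g_{j-1}.
\]
The vector $\nabla_{\by}u$ is a nonnegative multiple of $\by-\bY_j$, and $\|\bY_j-\bY_{j-1}\|\le\frac14\|\by-\bY_{j-1}\|$. So $\partial_{\be}u\ge\frac12\|\nabla_{\by}u\|$. Therefore
\[
\sqrt2\,\|\nabla(u+g_{j-1})\|\ge\|\nabla_{\bt}(u+g_{j-1})\|+\partial_{\be}(u+g_{j-1})\ge\|\nabla_{\bt}u\|+\tfrac12\|\nabla_{\by}u\|\ge\tfrac12\|\nabla u\|,
\]
which proves~\eqref{eq:third}.

By~\eqref{eq:small}, \eqref{eq:gkbounds} and Lemma~\ref{lem:guide}, the stages after $j$ change the gradient by at most $2\rho_{j+1}\le\lambda_j/12\le\|\nabla u\|/12$. Hence $\|\nabla f\|\ge\frac14\|\nabla u\|$. If $j<k$, this is at least $\lambda_j/4\ge6\rho_k>\varepsilon_k$, a contradiction. So $j=k$, and the point lies in $\Tube_{k-1}$.

Finally, suppose $\|\bt-\btau_k\|>2/k=2R_1$. The chain terms are constant near $\bt$, $b_k$ vanishes there, and the cutoff in $g_k$ equals $1$. Thus $\nabla_{\bt}u=\nabla_{\bt}g_0+a_k\nabla\psi_k^0$, and these two vectors have a nonnegative inner product. The second has norm at least $\mu_ka_k$ if $\|\bt-\btau_k\|\le4$, and otherwise the first has norm $1$. So $\|\nabla f\|\ge\mu_ka_k/4>\varepsilon_k$, again a contradiction.
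\end{proof}

In particular, every stationary point has $\by=\bY$, where each $g_k$ with $k\ge1$ vanishes together with its gradient. The stationary set is therefore $\mathbb B(\bm0,2)\times\{\bY\}$, and it consists of global minimizers.

\subsection{The tube stays hidden: exact oracle}

From here on, probabilities include the random choice of the instance.

\begin{lemma}[exact oracle]\label{lem:exact}
In the exact setting, let each call return $f$ and its derivatives up to order $s$. For every method, the probability that one of $\bX_1,\dots,\bX_{n_k}$ lies in $\Tube_k$ is at most $2^{2-k}$.
\end{lemma}
\begin{proof}
Let $\mathscr G_k$ be the event that one of the first $n_k$ queries has its $\bt$-component in window $k$. Condition on the seed and on all random choices other than the chain of stage $k$. Let $\mathscr B_l:=\mathbb B(\bC_l,2R_{l+1})$ for $1\le l\le L=n_k$. By~\eqref{eq:chain}, $\mathscr B_l$ contains the window, and outside $\mathscr B_l$ the chain terms of index above $l$ are deterministic constants. So the answer to a query with $\bt\notin\mathscr B_l$ is determined by $\bC_0,\dots,\bC_l$.

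Suppose the $i$th query avoided $\mathscr B_i$ for every $i<l$. By induction, this event and the $l$th query are determined by $\bC_0,\dots,\bC_{l-1}$. Given these, $\mathscr B_l$ is uniform among $2^kn_k$ disjoint balls, so the $l$th query falls in it with probability at most $2^{-k}/n_k$. Summing over $l$ gives $\mbP(\mathscr G_k)\le2^{-k}$.

Now condition instead on the seed, on all chains, and on $\bY_1,\dots,\bY_{k-1}$. Run the method on
\[
\tilde f:=\sum_{j<k}g_j+\sum_{j\ge k}a_j\psi_j ,
\]
which does not depend on $\bY_k$. The probability that one of the first $n_k$ queries or incumbents of this run lies in $\Tube_k$ is at most $2n_k/M_k\le2\cdot4^{-k}$.

The functions $f$ and $\tilde f$ have the same derivatives of orders $0,\dots,s$ at every point outside $\Tube_k$ whose $\bt$-component avoids the windows $k,k+1,\dots$. Recall that $n_j\ge n_k$ for $j\ge k$. If the run on $\tilde f$ avoids $\Tube_k$ and no $\mathscr G_j$ with $j\ge k$ occurs, then by induction the two runs coincide for $n_k$ calls. The probability in the lemma is thus at most $2\cdot4^{-k}+\sum_{j\ge k}2^{-j}\le2^{2-k}$.
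\end{proof}

\subsection{The tube stays hidden: noisy oracle}

In the noisy setting $L=0$, so $\psi_k$ and $b_k$ are deterministic. For $\bz\in\mathscr Z_k$ put
\[
u_{k,\bz}:=\bigl(\chi_{\bz,\rho_k/2,\rho_k}(\by)-1\bigr)\psi_k(\bt),\qquad v_{k,\bz}:=-\chi_{\bz,\rho_k/2,\rho_k}(\by)\,b_k(\bt)\,e^{-\|\by-\bz\|^2},
\]
so that $g_k=a_k(\psi_k+u_{k,\bY_k}+\eta_kv_{k,\bY_k})$. A replication is a family of independent signs $\xi_{k,\bz},\xi'_{k,\bz}\in\{-1,1\}$, and
\begin{equation}
F(\cdot,\xi):=g_0+\sum_{k\ge1}a_k\Bigl(\psi_k+\frac1{\beta_k}\sum_{\bz\in\mathscr Z_k}\xi_{k,\bz}u_{k,\bz}+\frac1{|\mathscr Z_k|}\sum_{\bz\in\mathscr Z_k}\xi'_{k,\bz}v_{k,\bz}\Bigr).\label{eq:F}
\end{equation}
All signs are fair, except that $\mbE\xi_{k,\bY_k}=\beta_k$ and $\mbE\xi'_{k,\bY_k}=\beta_k':=\eta_k|\mathscr Z_k|$. Then $\mbE F=f$. The positions of the tubes enter only through the law of $\xi$.

For fixed $k$ the functions $u_{k,\bz}$ have disjoint supports, and $a_k\le a_k/\beta_k=\nu_k\rho_k^H$. So the random part of the $k$th term is bounded by $CK_k\nu_k\rho_k^H$, and its gradient by $CK_k\nu_k\rho_k^{H-1}$, with $C$ depending only on $d$ and $\chi$. Its increment over a distance $h$ is then at most
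\[
C2^{-k}\rho_k^H\min\{1,h/\rho_k\}\le C2^{-k}h^H .
\]
Hence $|F-f|\le C$ and $|D(\bx,\bx';\xi)|\le C\|\bx-\bx'\|^H$ surely, and Assumption~\ref{assum:noise} holds.

We shall use the fact that the relative entropy of a fair sign with respect to a sign of mean $\beta$ is $-\frac12\log(1-\beta^2)$. This is at most $\beta^2$ for $|\beta|\le\frac12$.

\begin{lemma}[noisy oracle]\label{lem:noisy}
For the oracle~\eqref{eq:F} and every method, $\mbP(\bX_{n_k}\in\Tube_k)\le2^{2-k}$.
\end{lemma}
\begin{proof}
Condition on $\bY_1,\dots,\bY_{k-1}$ and strengthen the oracle as follows. A call at $(\bt,\by)$ reveals all signs of its replication other than the $\xi_{k,\bz}$. It also reveals $\xi_{k,\bz}$ for the one $\bz\in\mathscr Z_k$, if any, with $\|\by-\bz\|\le\rho_k$. These signs determine the value of $F$.

Let $P$ be the law of the seed and the first $n_k$ answers, given $\bY_k,\bY_{k+1},\dots$. Let $P_0$ be the same law when all signs of stages $k,k+1,\dots$ are fair. Let $N(\bz)$ be the expected number of calls with $\|\by-\bz\|\le\rho_k$ under $P_0$, so that $\sum_{\bz}N(\bz)\le n_k$. A sign contributes to the relative entropy only when it is first revealed. The chain rule therefore gives
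\[
\KL(P_0\,\|\,P)\le\beta_k^2N(\bY_k)+n_k\sum_{j>k}\beta_j^2+n_k\sum_{j\ge k}\beta_j'^2 .
\]
We have $\beta_j\le\rho_j\le2^{-j}/n_{j-1}$ and $\beta_j'\le2^{-j}/n_j$, so the last two terms add up to at most $2\cdot4^{-k}$. The mean of the first term over $\bY_k$ is at most $\beta_k^2n_k/M_k\le4^{-k}$.

The law $P_0$ does not depend on $\bY_k$, so the mean of $P_0(\bX_{n_k}\in\Tube_k)$ is at most $1/M_k\le2^{-k}$. The inequalities of Pinsker and Jensen now give
\[
\mbP(\bX_{n_k}\in\Tube_k)\le2^{-k}+\sqrt{\tfrac32\,4^{-k}}\le2^{2-k}.\qedhere
\]
\end{proof}

\subsection{The limit set of a fast run}

\begin{theorem}[a fast run accumulates on a ball]\label{thm:lower}
Let $1\le q\le d-1$, and let $w$ be a positive function with $w(\epsilon)=o(\epsilon^{-\alpha(d-q)})$. For every method there is an instance, all of whose stationary points are global minimizers, on which almost surely
\begin{equation}
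\limsup_{\epsilon\downarrow0}\frac{\Wbar_\epsilon}{w(\epsilon)}=\infty\qquad\text{or}\qquad\Lim\text{ contains a $q$-dimensional ball of radius }1 .\label{eq:dichotomy}
\end{equation}
In the exact setting this holds with the hitting time $W_\epsilon$ in place of $\Wbar_\epsilon$, even if each call returns the derivatives of $f$ up to order $s$.
\end{theorem}
\begin{proof}
Draw the instance as above. By the first Borel--Cantelli lemma, almost surely the event of Lemma~\ref{lem:exact} or~\ref{lem:noisy} occurs for only finitely many $k$. Fix such an outcome and suppose the upper limit in~\eqref{eq:dichotomy} is finite. By~\eqref{eq:small}, the time in question at accuracy $\varepsilon_k$ is then at most $k\,w(\varepsilon_k)\le n_k$ for all large $k$.

Let $i_k:=n_k$ in the noisy setting and $i_k:=W_{\varepsilon_k}$ in the exact setting, and write $\bX_{i_k}=(\bt_k,\by_k)$. For large $k$ this point has gradient norm at most $\varepsilon_k$ and lies outside $\Tube_k$. Lemma~\ref{lem:geometry} gives
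\[
\|\bt_k-\btau_k\|\le2/k,\qquad0<\|\by_k-\bY\|\le2\rho_{k-1}.
\]
The second statement forces $i_k\to\infty$. Every point of the unit ball is a subsequential limit of the targets, so $\Lim\supset\mathbb B(\bm0,1)\times\{\bY\}$.

Thus~\eqref{eq:dichotomy} has probability one over the instance and the run together. By Fubini's theorem it holds almost surely on almost every instance.
\end{proof}

\begin{remark}[no output rule helps]\label{rem:output}
Averaging, restarts, keeping the best point seen, and validation with extra calls each turn a method into another method, so the theorem covers them. The distribution of instances does not depend on the method and may be known to it. The queries are unrestricted; the conclusion concerns only the points that the method recommends.
\end{remark}

\subsection{The local exponent}\label{sec:local}

In low dimension the dominant cost is that of estimating one gradient. For $H=0$ its exponent is the classical one for estimating a derivative~\cite{stone}. We need it along a run on a single instance, and a stack of two-point tests provides this.

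\begin{proposition}[local lower bound]\label{prop:local}
In the noisy setting, let $d\ge1$ and let $w(\epsilon)=o(\epsilon^{-\aloc})$ be positive. For every method there is an instance on which $\limsup_{\epsilon\downarrow0}\Wbar_\epsilon/w(\epsilon)=\infty$ with probability at least $\frac12$.
\end{proposition}
\begin{proof}
The parameters of this proof are separate from those of Section~\ref{sec:construction}. Fix a smooth $\Lambda$ with $\Lambda(u)=|u|$ outside $(0,1)$ that is nonincreasing up to $\frac14$, constant on $[\frac14,\frac34]$, and nondecreasing from $\frac34$ on. Let $\Lambda_e$ and $\Lambda_o$ be its even and odd parts. The odd part has compact support. Put
\[
\varepsilon_k:=\tfrac124^{-k}\rho_k^{s-1},\qquad n_k:=\bigl\lfloor4^{-k}\rho_k^{-2(s-H)}\bigr\rfloor .
\]
Starting from $\rho_0=n_0=1$, choose $\rho_k\le\min\{\rho_{k-1}/8,\,2^{-k}/n_{k-1}\}$ so small that $n_k\ge\max\{n_{k-1},k\,w(\varepsilon_k)\}$. Let $S_1,S_2,\dots$ be independent fair signs, let $T_1:=0$ and $T_{k+1}:=T_k+S_k\rho_k/2$, and put
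\[
f(\bx):=\sum_{i\ge2}\sqrt{1+x_i^2}+\sum_{k\ge1}4^{-k}\rho_k^s\,\Lambda\Bigl(\frac{S_k(x_1-T_k)}{\rho_k}\Bigr).
\]
Assumption~\ref{assum:smooth} holds. The $k$th term is constant within $\rho_k/4$ of $T_{k+1}$, and this interval contains $\lim_jT_j$. So at any point no two terms have derivatives in $x_1$ of opposite signs. It follows that $\|\nabla f(\bx)\|\ge2\varepsilon_k$ whenever $S_k(x_1-T_k)\le0$.

For each of the $2^{k-1}$ possible values $z$ of $T_k$, put
\[
u_{k,z}:=\rho_k^H\Lambda_o\Bigl(\frac{x_1-z}{\rho_k}\Bigr),\qquad v_{k,z}:=\rho_k\Bigl[\Lambda_e\Bigl(\frac{x_1-z}{\rho_k}\Bigr)-\Lambda_e\Bigl(\frac{x_1}{\rho_k}\Bigr)\Bigr].
\]
These functions are uniformly bounded and uniformly H\"older of order $H$. Define $F$ by replacing the $k$th term of $f$ with
\[
4^{-k}\Bigl[\rho_k^s\Lambda_e(x_1/\rho_k)+\sum_z\bigl(\xi_{k,z}u_{k,z}+\xi'_{k,z}v_{k,z}\bigr)\Bigr].
\]
The signs are independent and fair, except that $\mbE\xi_{k,T_k}=S_k\rho_k^{s-H}$ and $\mbE\xi'_{k,T_k}=\rho_k^{s-1}$. Then $\mbE F=f$, and Assumption~\ref{assum:noise} holds.

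Condition on $S_1,\dots,S_{k-1}$, and compare with the law under which $\xi_{k,T_k}$ and all signs of later stages are fair. For $n_k$ entire replications the relative entropy is at most $n_k(\rho_k^{2(s-H)}+2\sum_{j>k}\rho_j^2)\le2\cdot4^{-k}$. Under the comparison law $\bX_{n_k}$ is independent of $S_k$, so it satisfies $S_k(x_1-T_k)\le0$ with probability at least $\frac12$. By Pinsker's inequality, $\mbP(\Wbar_{\varepsilon_k}>n_k)\ge\frac12-2^{-k}$. By Fatou's lemma this event occurs infinitely often with probability at least $\frac12$. The same is then true for some fixed sequence $\{S_k\}$.
\end{proof}

\section{Dimension dependence}\label{sec:dimension}

Say that a method \emph{has exponent} $a\ge0$ if $\Wbar_\epsilon=\mcO(\epsilon^{-a})$ almost surely on every instance. The constant may depend on the instance and on the run. Let $\alpha^*_{\mathrm{conv}}$ be the infimum of the exponents of methods whose incumbents converge almost surely on every instance. Let $\alpha_q^*$ be the infimum over methods for which $\dim\Lim\le q$ almost surely on every instance.

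\begin{theorem}[the price of convergence]\label{thm:main}
For all $d\ge1$, $s\ge2$ and $H\in[0,1]$, in both settings,
\[
\alpha^*_{\mathrm{conv}}=\max\{\aloc,\ \alpha(d-1)\}.
\]
For $0\le q\le d-2$,
\[
\alpha(d-q-1)\le\alpha_q^*\le\max\{2+\aloc,\ \alpha(d-q-1)\}.
\]
\end{theorem}
\begin{proof}
The upper bounds are Theorems~\ref{thm:conv} and~\ref{thm:plates}. Suppose a method has exponent $a<\alpha(d-q-1)$. Theorem~\ref{thm:lower}, with $q+1$ in place of $q$ and $w(\epsilon)=\epsilon^{-a}$, gives an instance on which $\dim\Lim\ge q+1$ almost surely. This proves the lower bound on $\alpha_q^*$. For $d\ge2$, the case $q=0$ gives $\alpha^*_{\mathrm{conv}}\ge\alpha(d-1)$. For $d=1$ this bound is not needed, since $\alpha(0)\le\aloc$. Finally, $\alpha^*_{\mathrm{conv}}\ge\aloc$ follows from Proposition~\ref{prop:local} in the noisy setting and is trivial in the exact one.
\end{proof}

\begin{corollary}[common random numbers and a Lipschitz gradient]\label{cor:crn}
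Consider the noisy setting with $s=2$ and $H=1$. Then $\alpha^*_{\mathrm{conv}}=\max\{2,(d+1)/2\}$. Call a method \emph{fast} if $\Wbar_\epsilon=\Otilde(\epsilon^{-4})$ almost surely on every instance.
\begin{enumerate}
\item[(i)] If $d\le7$, some fast method converges almost surely on every instance.
\item[(ii)] If $d\ge8$, every fast method has an instance on which $\Lim$ almost surely contains a ball of dimension $d-7$. Some fast method has $\dim\Lim\le d-7$ almost surely on every instance.
\end{enumerate}
\end{corollary}
\begin{proof}
Here $\aloc=2$ and $\alpha(m)=1+m/2$, so $\alpha(6)=4<\alpha(7)$. The first claim is Theorem~\ref{thm:main}, and (i) is Theorem~\ref{thm:conv}. For (ii), apply Theorems~\ref{thm:lower} and~\ref{thm:plates} with $q=d-7$ and $w(\epsilon)=\epsilon^{-17/4}$.
\end{proof}

The other rows of Table~\ref{tab:main} follow in the same way. The equation $\alpha(m)=2+\aloc$ holds at $m=4$ for an exact oracle, at $m=7$ for $H=\frac12$, and at $m=8$ for $H=0$.

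\begin{remark}[hitting times and ASTRO-DF]\label{rem:astro}
The bounds of~\cite{ha,partI,partII} concern the hitting time. An exact instance is also a noisy instance, so the exact case of Theorem~\ref{thm:lower} applies to them. For $s=2$ and $d\ge10$, no method with $W_\epsilon=\Otilde(\epsilon^{-4})$ almost surely on every instance is strongly consistent in the sense of~\cite[Definition~2.3]{ha}. On some instance its limit set contains a ball of dimension $d-9$.

More can be said about the algorithm of~\cite{partII}. It evaluates at most $2d+2$ distinct points per iteration, and repeated calls are redundant on an exact instance. Its almost sure bound of $\Otilde(\epsilon^{-2})$ iterations~\cite[Section~7]{partII} therefore forces a ball of dimension $d-5$ on some instance, for every $d\ge6$. The same holds for gradient descent.
\end{remark}

\begin{remark}[the role of smoothness]\label{rem:smoothness}
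The dimension enters the exponents through $d/s$. For $H=1$, convergence is compatible with $\Wbar_\epsilon=\Otilde(\epsilon^{-4})$ exactly when $d\le2s+3$. With exact values it is compatible with $\Otilde(\epsilon^{-2})$ exactly when $d\le2s+1$. No fixed order of smoothness removes the conflict in all dimensions.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}
A complexity bound and convergence of the iterates are usually proved as separate results, the second under an added hypothesis such as a \L ojasiewicz inequality. On coercive objectives of finite smoothness, some added hypothesis is necessary for every method with a dimension-free exponent. Without one, a convergent run must pay for a search over hypersurfaces, and each dimension granted to the limit set removes one dimension from that search until the cost of descent takes over. This cost appears only when a single run is followed through infinitely many accuracies, which is the viewpoint of~\cite{partII}.

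The results have limits. The lower bounds hold along a sparse sequence of accuracies and use minimizers that are not isolated. The two algorithms establish exponents and are not meant for practice. Two exponents are left undetermined: $\alpha_q^*$ for $q\ge1$ when $\alpha(d-q-1)<2+\aloc$, and the optimal exponent of the hitting time for convergent methods with a noisy oracle, which lies between $(d-1)/s$ and $\alpha^*_{\mathrm{conv}}$.

\end{document}
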